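# BOUNDEDNESS THEOREMS FOR EQUILIBRIUM PROBLEMS AND FIXED POINT PROBLEMS OF QUASI-NONEXPANSIVE MAPPINGS WITHOUT A COMMON SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity iteration of Li, Sun and Zhou for a monotone equilibrium problem and a demiclosed quasi-nonexpansive mapping $T:C\to H$ converges when the two problems have a common solution. In this paper each problem is only assumed to be solvable on its own. Among the bifunctions satisfying the usual conditions, we determine those for which the iterates stay bounded for every $T$ and all admissible parameters. We also find the exact condition when $T$ ranges over the nonexpansive mappings, in which case the iterates converge strongly if the resolvent parameter is constant. For $C=H=\mathbb R^d$ both conditions say that the set of equilibria is continuous in the sense of Gale and Klee. In general the first condition is strictly stronger, as examples on a convex subset of $\mathbb R^3$ and on an entire infinite-dimensional Hilbert space show.

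*Key words:* equilibrium problem, quasi-nonexpansive mapping, viscosity approximation, inconsistent problem, continuous convex set.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $\phi:C\times C\to\mathbb R$ satisfies the standard conditions (A1)–(A4) recalled in Section 2. We write

$$E=EP(\phi)=\{x\in C:\ \phi(x,y)\ge 0\ \text{ for all } y\in C\}.$$

A mapping $T:C\to H$ with fixed point set $F(T)\neq\emptyset$ is *quasi-nonexpansive* if $\|Tx-a\|\le\|x-a\|$ for $x\in C$ and $a\in F(T)$. It is *demiclosed* if $y_k\rightharpoonup y$ and $y_k-Ty_k\to0$ imply $y\in F(T)$. Put $T_\omega=(1-\omega)I+\omega T$.

In 2007, Takahashi and Takahashi [17] used Moudafi's viscosity method [14] to find a point of $F(T)\cap E$ for nonexpansive $T$. In 2010, Maingé carried the viscosity method over to quasi-nonexpansive mappings.

**Theorem 1.1** ([13]; see also [18]). *Let $T:C\to C$ be quasi-nonexpansive and demiclosed, let $f:C\to C$ be a contraction, and let $\omega\in(0,1)$. If $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then every sequence in $C$ with $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_\omega x_n$ converges strongly to the point $z=P_{F(T)}f(z)$.*

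In 2013, Li, Sun and Zhou [12] combined the two methods in the scheme

$$\begin{cases}\phi(u_n,y)+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\[4pt] x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_\omega u_n .\end{cases}\tag{1.1}$$

Here $x_1\in H$, $u_n\in C$, $\omega\in(0,1)$, $f:H\to H$ is a contraction of modulus $\rho<1$, and $\alpha_n\in(0,1)$, $r_n>0$ satisfy

$$\alpha_n\to0,\qquad \sum\alpha_n=\infty,\qquad \liminf r_n>0,\qquad \sum|r_{n+1}-r_n|<\infty .$$

We call any sequence $\{x_n\}$ obtained in this way a *run* of $T$.

**Theorem 1.2** ([12]). *If $T:C\to H$ is quasi-nonexpansive and demiclosed and $F(T)\cap E\ne\emptyset$, then every run of $T$ converges strongly to the point $z=P_{F(T)\cap E}f(z)$.*

The common solution is used from the first step of the proof, which shows that the run is bounded. It is also assumed in recent refinements such as [16]. Yet one may know that each problem is solvable without knowing whether they share a solution. For which equilibrium problems can the scheme then be used with no risk of unbounded iterates? And is anything lost in passing from nonexpansive to quasi-nonexpansive mappings?

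**Definition.** Let $E\ne\emptyset$. The bifunction $\phi$ is *stable* for a class of mappings $T:C\to H$ if every run of every $T$ in the class with $F(T)\ne\emptyset$ is bounded.

In this paper we characterize stability for quasi-nonexpansive mappings (Theorem 3.1) and for nonexpansive mappings (Theorem 3.2), for arbitrary $C$ and $H$. When $C=H=\mathbb R^d$, the two notions coincide and depend only on the shape of $E$: they hold exactly when $E$ has no boundary ray and no asymptote (Corollary 3.3). In the plane, for instance, $\phi$ is always stable if $E$ is the convex region bounded by a parabola. It is never stable if $E$ is a half-plane or the convex region bounded by a branch of a hyperbola. In general the two notions differ, even if only continuous mappings are allowed (Examples 3.5 and 3.6).

The closest earlier results that we know concern nonexpansive mappings. Alternating projections onto two closed convex sets are bounded exactly when the distance between the sets is attained [2], and [4] treats a given pair of resolvents. The range theorem of Brézis and Haraux [8] gives sufficient conditions for such compositions to have fixed points; the sufficiency half of Theorem 3.2 is in the same spirit. Boundedness of products of relaxed projections is studied in [5, 15].

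Sets without boundary rays or asymptotes were introduced by Gale and Klee [11]. Ernst, Théra and Zălinescu [10] extended the notion to reflexive spaces and characterized the continuous convex functions that attain their infimum on every nonempty closed convex set. Stability is a different property from solvability on every such set (Remark 3.7).

## 2. Preliminaries

The conditions on $\phi$ are the following, for all $x,y,z\in C$:

- (A1) $\phi(x,x)=0$;
- (A2) $\phi(x,y)+\phi(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;
- (A4) $\phi(x,\cdot)$ is convex and lower semicontinuous.

**We assume from now on that $E\ne\emptyset$.** Standard facts of convex analysis are taken from [3].

**Lemma 2.1** ([9]). *For $r>0$ and $x\in H$ there is exactly one $u=J_rx\in C$ with $\phi(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $J_r$ is firmly nonexpansive, and $F(J_r)=E$ is closed and convex.*

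As in [1], put

$$Au=\{h\in H:\ \phi(u,y)\ge\langle h,y-u\rangle\ \text{ for all }y\in C\}\quad(u\in C),$$

and $Au=\emptyset$ for $u\notin C$. Then $E=A^{-1}0$, and

$$h\in Au\iff J_r(u+rh)=u.\tag{2.1}$$

The operator $A$ is monotone by (A2), and it is maximal because $I+A$ is onto. Its range $\operatorname{ran}A$ consists of the linear perturbations under which the equilibrium problem remains solvable.

Let $0^+E$ be the recession cone of $E$. Then $0^+E\subset0^+C$, and

$$0^+E=\{\theta\in H:\ \langle h,\theta\rangle\le0\ \text{ for all }h\in\operatorname{ran}A\}.\tag{2.2}$$

Indeed, fix $w\in E$. By maximality, $w+t\theta\in E$ if and only if $\langle h,u-w\rangle\ge t\langle h,\theta\rangle$ whenever $h\in Au$, and the left side is nonnegative.

**Lemma 2.2** ([7, Chapter II], applied to $A^{-1}$). *The closure of $\operatorname{ran}A$ is convex and has the same interior as $\operatorname{ran}A$. The operator $A^{-1}$ is bounded on a neighbourhood of each point of this interior.*

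For $a\in C$ and $c>0$ define

$$V(a,c)=\{u\in C:\ \langle h,a-u\rangle>c\|h\|^2\ \text{ for some }h\in Au\}.$$

If $T$ is quasi-nonexpansive, $a\in F(T)$ and $g=u-Tu$, then $\|g\|^2\le2\langle g,u-a\rangle$. Expanding the square therefore gives

$$\|u-a\|^2-\|T_\omega u-a\|^2\ \ge\ 2\omega(1-\omega)\langle g,u-a\rangle\ \ge\ \omega(1-\omega)\|g\|^2.\tag{2.3}$$

**Lemma 2.3.** *Consider a run of a quasi-nonexpansive mapping $T$. Let $a\in F(T)$, $w\in E$ and $c=\frac12\inf r_n$.*

1. *If $\|u_n-a\|>\|x_n-a\|$, then $u_n\in V(a,c)$.*
2. *$\|u_n-a\|^2\le\|x_n-a\|^2+\|a-w\|^2$ for all $n$.*
3. *If the run is unbounded, there are indices $n_k$ with*
$$\|u_{n_k}-a\|\ge\|T_\omega u_{n_k}-a\|>\max\{\|x_{n_k}-a\|,k\}.$$

*In particular, the run is bounded if $F(T)\cap E\neq\emptyset$.*

*Proof.* With $h_n=(x_n-u_n)/r_n\in Au_n$ we have

$$\|u_n-a\|^2-\|x_n-a\|^2=2r_n\langle h_n,a-u_n\rangle-r_n^2\|h_n\|^2 .$$

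This gives (1). It also gives (2), because $\langle h_n,a-u_n\rangle\le\langle h_n,a-w\rangle$ by monotonicity.

For (3), suppose that some $k$ satisfies $\|T_\omega u_n-a\|\le\max\{\|x_n-a\|,k\}$ for all $n$. Put $M=\max\{k,\|x_1-a\|,\|f(a)-a\|/(1-\rho)\}$. If $\|x_n-a\|\le M$, then $f(x_n)$ and $T_\omega u_n$ lie within $M$ of $a$, and so does $x_{n+1}$. Thus the run is bounded.

The last assertion follows from (2) and (3) with $a=w$. ∎

**Lemma 2.4.** *Let $v_k\in V(a,c)$, $\|v_k\|\to\infty$ and $\theta_k=(v_k-a)/\|v_k-a\|\rightharpoonup\theta$. Then:*

1. *$\limsup\langle g_k,\theta_k\rangle\le0$ whenever $g_k\in Ay_k$ and $\{y_k\}$, $\{g_k\}$ are bounded;*
2. *$\theta\in0^+E$;*
3. *$\theta\ne0$ if $\operatorname{ran}A$ has an interior point.*

*Proof.* Choose $h_k\in Av_k$ with $c\|h_k\|^2<\langle h_k,a-v_k\rangle$. For $w\in E$ the right side is at most $\langle h_k,a-w\rangle$, so $\{h_k\}$ is bounded. By monotonicity,

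$$\langle g_k,v_k-y_k\rangle\le\langle h_k,v_k-y_k\rangle\le\langle h_k,a-y_k\rangle .$$

Hence $\langle g_k,v_k-a\rangle$ is bounded above, which proves (1). Constant sequences in (1), together with (2.2), give (2).

Let $g$ be interior to $\operatorname{ran}A$. By Lemma 2.2, part (1) applies to $g_k=g+\delta\theta_k$ for some $\delta>0$. It yields $\langle g,\theta\rangle\le-\delta$, which proves (3). ∎

An unbounded set $V(a,c)$ could, on the face of it, consist of unrelated distant points. The next lemma provides a chain of its points along which the iterates can be led to infinity.

**Lemma 2.5.** *Suppose that $0\in C$ and $V(0,c)$ is unbounded. Then there are $p_j\in V(0,c)$ with*

$$\|p_j\|-\|p_j-p_{j-1}\|\to\infty.\tag{2.4}$$

*Proof.* Take $v_k\in V(0,c)$ with $\|v_k\|\to\infty$ and $\theta_k=v_k/\|v_k\|\rightharpoonup\theta$.

*Case 1: $\theta\ne0$.* For fixed $i$, as $k\to\infty$,

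$$\|v_k\|-\|v_k-v_i\|=\frac{2\langle v_k,v_i\rangle-\|v_i\|^2}{\|v_k\|+\|v_k-v_i\|}\longrightarrow\langle\theta,v_i\rangle .$$

Moreover $\langle\theta,v_i\rangle=\|v_i\|\langle\theta,\theta_i\rangle\to\infty$. So a sufficiently sparse subsequence of $\{v_k\}$ satisfies (2.4).

*Case 2: $\theta=0$.* Let $p\in V(0,c)$, and choose $h\in Ap$ with $\langle h,p\rangle+c\|h\|^2<0$. Put

$$y_k=J_1(p+h+\theta_k),\qquad g_k=p+h+\theta_k-y_k\in Ay_k .$$

Since $J_1$ and $I-J_1$ are firmly nonexpansive,

$$\|y_k-p\|\le1,\qquad \|g_k-h\|^2\le\langle g_k-h,\theta_k\rangle .$$

Both sequences are therefore bounded. Lemma 2.4(1) and $\theta_k\rightharpoonup0$ give $g_k\to h$, so that $y_k-p-\theta_k\to0$. Consequently

$$\|y_k\|^2\to\|p\|^2+1,\qquad \langle g_k,y_k\rangle+c\|g_k\|^2\to\langle h,p\rangle+c\|h\|^2<0 .$$

Thus each $p\in V(0,c)$ has a successor $p'\in V(0,c)$ with $\|p'-p\|\le1$ and $\|p'\|^2\ge\|p\|^2+\frac12$. Iterating gives (2.4). ∎

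The last lemma is related to the description of compactly epi-Lipschitzian convex sets in [6]. We prove the form that we need.

**Lemma 2.6.** *Let $D\subset H$ be a closed convex set containing $0$, with dense linear span and empty interior. For every $e\in H$ there is an orthonormal sequence $\{e_j\}_{j\ge1}$, orthogonal to $e$, such that*

$$\langle h,e_j\rangle\le4^{-j}\max\{1,\|h\|\}\qquad(h\in D).\tag{2.5}$$

*Proof.* Let $D_1=\{h\in D:\|h\|\le1\}$ and $\sigma(\theta)=\sup_{h\in D_1}\langle h,\theta\rangle$. The function $\sigma$ is $1$-Lipschitz, and $D_1$ has dense span.

Take $d_0=0$ and any $d_1,\dots,d_m\in D_1$, and let $\bar d$ be the mean of these $m+1$ points. There are points outside $D_1$ arbitrarily close to $\bar d$. Separating them from $D_1$ gives unit vectors $\theta_k$ with $\sigma(\theta_k)-\langle\bar d,\theta_k\rangle\to0$. This difference is the mean of the nonnegative numbers $\sigma(\theta_k)-\langle d_i,\theta_k\rangle$. Hence $\sigma(\theta_k)\to0$, and $\langle d_i,\theta_k\rangle\to0$ for each $i$.

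Now let $L$ be a finite-dimensional subspace and $\eta\in(0,1)$. Choose the $d_i$ so that their span approximates an orthonormal basis of $L$ closely enough. We obtain a unit vector $\theta$ with $\sigma(\theta)\le\eta$ and $\|P_L\theta\|\le\eta$. Normalizing $\theta-P_L\theta$ gives a unit vector in $L^\perp$ at which $\sigma\le2\eta/(1-\eta)$.

By induction there are orthonormal $e_j\perp e$ with $\sigma(e_j)\le4^{-j}$. Since $h/\max\{1,\|h\|\}\in D_1$ for $h\in D$, (2.5) follows. ∎

## 3. Main results

**Theorem 3.1.** *Let $\phi$ satisfy (A1)–(A4) and $E\ne\emptyset$. The following are equivalent.*

- *(a) $\phi$ is stable for quasi-nonexpansive mappings.*
- *(b) $\phi$ is stable for continuous, demiclosed, quasi-nonexpansive mappings with exactly one fixed point.*
- *(Q) $V(a,c)$ is bounded for every $a\in C$ and $c>0$.*

*Moreover, suppose that $V(a,c)$ is unbounded, $\omega\in(0,1)$ and $0<r\le2\omega c$. Then there is a demiclosed quasi-nonexpansive mapping $T:C\to H$, possibly discontinuous, such that $F(T)=\{a\}$ and every run with this $\omega$ and with $r_n\to r$ is unbounded.*

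*Proof.* Parts (1) and (3) of Lemma 2.3 show that (Q) implies (a), and (a) clearly implies (b).

Suppose now that $V(a,c)$ is unbounded, and let $0<r\le2\omega c$. After a translation, $a=0$. Both mappings constructed below have the following property:

$$\text{on each bounded subset of } C,\quad \|Tu\|\le\lambda\|u\|\ \text{ for some }\lambda<1.\tag{3.1}$$

Such a mapping is quasi-nonexpansive with $F(T)=\{0\}$. It is demiclosed because $\|u-Tu\|\ge(1-\lambda)\|u\|$ on that subset.

*Step 1. Contractions that attract the iterates to distant points.* Take $\{p_j\}$ from Lemma 2.5, and $h_j\in Ap_j$ with $\langle h_j,p_j\rangle+c\|h_j\|^2<0$. For $b_j=p_j+(r/\omega)h_j$ we have

$$\|b_j\|^2-\|p_j\|^2=\frac{2r}{\omega}\Big(\langle h_j,p_j\rangle+\frac r{2\omega}\|h_j\|^2\Big)<0 .$$

Hence the linear operators

$$S_ju=\frac{\langle u,p_j\rangle}{\|p_j\|^2}\,b_j,\qquad U_j=(1-\omega)I+\omega S_j$$

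satisfy $\|S_j\|<1$, $q_j:=\|U_j\|<1$ and $U_jp_j=p_j+rh_j$. By (2.1), $p_j=J_s(p_j+sh_j)$ for every $s>0$. Therefore

$$\|J_sx-p_j\|\le q_j\|u-p_j\|+\|x-U_ju\|+|s-r|\,\|h_j\|\qquad(x,u\in H).\tag{3.2}$$

Let $B_1=H$. For $j\ge2$ let $B_j$ be the closed ball with centre $p_j$ and radius $\|p_j-p_{j-1}\|+1$. Then $B_{j+1}$ contains the closed unit ball about $p_j$. By (2.4), each bounded set meets only finitely many $B_j$.

*Step 2. Proof of the last assertion.* For $u\in C$ put

$$j(u)=\max\{j:u\in B_j\},\qquad Tu=S_{j(u)}u .$$

Then (3.1) holds. Suppose that a run with $r_n\to r$ is bounded. Then $\{u_n\}$ is bounded and $x_{n+1}-T_\omega u_n\to0$. The integers $j(u_n)$ take finitely many values. Let $m$ be the largest value taken infinitely often, so that $j(u_n)\le m$ for large $n$. By (3.2) there are $\varepsilon_n\to0$ with

$$\|u_{n+1}-p_m\|\le q_m\|u_n-p_m\|+\varepsilon_n\quad\text{whenever }j(u_n)=m.$$

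For large $n$, the equality $j(u_n)=m$ thus implies $u_{n+1}\in B_m$, and hence $j(u_{n+1})=m$. So $j(u_n)=m$ for all large $n$, and the displayed inequality gives $u_n\to p_m$. But then $u_n\in B_{m+1}$ for large $n$, a contradiction.

*Step 3. Failure of (b).* Take $\omega\in(\frac12,1)$ in Step 1. Discarding finitely many $p_j$ and renumbering, we may assume that no ball $B_j$ with $j\ge2$ contains $0$ or $J_r0$. Choose

$$f=0,\qquad r_n=r,\qquad \alpha_n=\frac1{n+n_0},\qquad x_1=p_1+rh_1,$$

so that $u_1=p_1\in B_2$. For $j\ge2$ choose $m_j$ such that

$$\alpha_n\|u\|\le\tfrac14(1-q_j)\qquad(u\in B_j,\ n\ge m_j).$$

By taking $n_0\geq1$ large we arrange that $m_2=1$.

We construct the run first and $T$ afterwards. For $u\ne0$ let

$$Z_n(u)=\big\{J_r\big((1-\alpha_n)((1-\omega)u+\omega y)\big):\ \|y\|<\|u\|\big\}\subset C.$$

This set is connected. It contains $J_r0$, since $\omega>\frac12$ allows $y=-\frac{1-\omega}{\omega}u$.

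Let $j\ge2$, $u\in B_j$ and $n\ge m_j$. By (3.2), the choice $y=S_ju$ gives a point $u'\in Z_n(u)$ with

$$\|u'-p_j\|\le q_j\|u-p_j\|+\tfrac14(1-q_j).$$

Then $u'\in B_j$, so $u'\ne J_r0$. A connected set with more than one point has no isolated points. Thus every neighbourhood of $u'$ contains infinitely many points of $Z_n(u)$.

Consequently, if $u_n\in B_j$ and $n\ge m_j$, we can choose $u_{n+1}\in Z_n(u_n)\setminus\{u_1,\dots,u_n\}$ with

$$\|u_{n+1}-p_j\|\le q_j\|u_n-p_j\|+\tfrac12(1-q_j).$$

Start with $j=2$ and repeat this choice. The points stay in $B_j$. After a finite positive number of steps we have both $\|u_n-p_j\|\le1$ and $n\ge m_{j+1}$. At that time $u_n\in B_{j+1}$, and we continue with $j+1$ in place of $j$.

This produces distinct points $u_n\in C$ with $\|u_n\|\to\infty$, and vectors $y_n$ with $\|y_n\|<\|u_n\|$, such that

$$u_{n+1}=J_r\big((1-\alpha_n)((1-\omega)u_n+\omega y_n)\big).$$

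Choose $0<\delta_n<\min\{1,\|u_n\|-\|y_n\|\}$ so that the closed balls of radius $\delta_n$ about $u_n$ are disjoint. Define

$$Tu=\sum_n\max\Big\{0,\,1-\frac{\|u-u_n\|}{\delta_n}\Big\}\,y_n .$$

A bounded set meets finitely many of these balls, so $T$ is continuous and satisfies (3.1). Since $Tu_n=y_n$, the run of $T$ with the chosen parameters has $J_rx_n=u_n$. As $J_r$ is nonexpansive, $\|x_n\|\to\infty$. Hence (b) fails. ∎

We turn to nonexpansive mappings. If $E=C$, every fixed point of $T$ is a common solution, and $\phi$ is stable for both classes by Lemma 2.3. We therefore leave this case aside.

**Theorem 3.2.** *Let $\phi$ satisfy (A1)–(A4) and $\emptyset\ne E\ne C$. Then $\phi$ is stable for nonexpansive mappings if and only if both of the following hold:*

- *(N1) $\operatorname{ran}A$ has nonempty interior;*
- *(N2) for every $a\in C$ and every nonzero $\theta\in0^+E$, the ray $\{a+t\theta:t\ge0\}$ meets $E$.*

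*In that case, for every nonexpansive $T:C\to H$ with $F(T)\ne\emptyset$, every run with $r_n\equiv r$ converges strongly to the point $z=P_{F(T_\omega J_r)}f(z)$. Otherwise there is a firmly nonexpansive $T:C\to H$ with $F(T)\neq\emptyset$ all of whose runs are unbounded.*

*Proof.* *Step 1. Sufficiency.* Assume (N1) and (N2). Suppose that a nonexpansive $T$ with a fixed point $a$ has an unbounded run. Let $v_k=u_{n_k}$ be given by Lemma 2.3(3), and let $w\in E$. By parts (1) and (2) of that lemma, $v_k\in V(a,c)$ with $c=\frac12\inf r_n$, and

$$\|v_k-a\|^2-\|T_\omega v_k-a\|^2\le\|a-w\|^2 .$$

By (2.3), both $g_k=v_k-Tv_k$ and $\langle g_k,v_k-a\rangle$ are bounded. Along a subsequence, $(v_k-a)/\|v_k-a\|\rightharpoonup\theta$. Lemma 2.4 and (N1) give $0\ne\theta\in0^+E$.

Since $I-T$ is monotone, for each $y\in C$ we have

$$\langle y-Ty,v_k-y\rangle\le\langle g_k,v_k-y\rangle=O(1).$$

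Hence $\langle y-Ty,\theta\rangle\le0$. For $y=a+t\theta\in C$ with $t\ge0$, this gives

$$\|y-Ty\|^2\le2\langle y-Ty,y-a\rangle\le0 .$$

The whole ray therefore lies in $F(T)$. By (N2), $F(T)\cap E\ne\emptyset$, so the run is bounded by Lemma 2.3. This is a contradiction.

*Step 2. Consequences of a bounded run.* Let $T$ be nonexpansive with a bounded run, and put $r=\lim r_n$ and $W=T_\omega J_r$. From (2.1),

$$\|J_{r_n}x-J_rx\|\le|1-r_n/r|\,\|x-J_rx\|,$$

so $x_{n+1}-Wx_n\to0$. We use the classical asymptotic centre argument. The continuous strongly convex function $\Phi(y)=\limsup\|x_n-y\|^2$ has a unique minimizer $x$. Since $\Phi(Wx)\le\Phi(x)$, we have $Wx=x$. With $u=J_rx$, this reads

$$\frac\omega r\,(Tu-u)\in Au.\tag{3.3}$$

Moreover, $W=(TP_C)_\omega J_r$ is a composition of two averaged nonexpansive mappings of $H$, so it is averaged. If $r_n\equiv r$, Theorem 1.1 gives $x_n\to z=P_{F(W)}f(z)$. Together with Step 1, this proves the convergence assertion.

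It remains to find, when (N1) or (N2) fails, a firmly nonexpansive $T$ with a fixed point such that (3.3) has no solution for any $\omega$ and $r$.

*Step 3. Condition (N2) fails.* Let $a\in C$ and a unit vector $\theta\in0^+E$ determine a ray that misses $E$. Let $K$ be the closed unit ball with centre $-\theta$, and put

$$Tu=u-P_K(u-a).$$

This mapping is firmly nonexpansive. The normal cone of $K$ at $0$ is $\{t\theta:t\ge0\}$, so $F(T)$ is the given ray. Every $y\in K$ satisfies $\|y\|^2\le-2\langle y,\theta\rangle$, and hence

$$\|Tu-u\|^2\le2\langle Tu-u,\theta\rangle .$$

If (3.3) held, (2.2) would force $Tu=u$ and then $0\in Au$. This is impossible, because the ray misses $E$.

*Step 4. Condition (N2) holds and (N1) fails.* Let $D=\overline{\operatorname{ran}A}$. By Lemma 2.2, $D$ is convex with empty interior, and it contains $0$. Its span is dense. Indeed, a nonzero $\theta\perp D$ would satisfy $\pm\theta\in0^+E$ by (2.2), and (N2) would then give $C=E$.

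Choose $a\in C\setminus E$ and put $e=a-P_Ea$. Then $\langle e,a-w\rangle\ge\|e\|^2>0$ for $w\in E$. Take $\{e_j\}$ from Lemma 2.6 and define

$$\psi(x)=\langle e,a-x\rangle+\|e\|^2\sum_{j\ge1}2^{-j-1}\max\{\langle e_j,a-x\rangle,-1\}.$$

The function $\psi$ is convex and Lipschitz. It satisfies $\psi(a)=0$, $\psi(a+e)<0$, and $\psi\ge\frac12\|e\|^2$ on $E$. Let $K=\{\psi\le0\}$, and let $T$ be the restriction of $P_K$ to $C$. Then $a\in F(T)$ and $K\cap E=\emptyset$. In particular, (3.3) has no solution in $K$.

Let $u\in C\setminus K$ and $v=P_Ku$. Since $\psi$ takes a negative value, $u-v=\mu\xi$ for some $\mu>0$ and $\xi\in\partial\psi(v)$. For large $j$ we have $|\langle e_j,a-v\rangle|<1$, so $t\mapsto\psi(v+te_j)$ has derivative $-\|e\|^22^{-j-1}$ at $0$. Thus

$$\langle Tu-u,e_j\rangle=\mu\|e\|^22^{-j-1}\quad\text{for all large }j.$$

By (2.5), no positive multiple of $Tu-u$ lies in $D$. So (3.3) has no solution. ∎

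Following Gale and Klee [11], a closed convex set $E\subset\mathbb R^d$ is called *continuous* if it has no boundary ray and no asymptote. A boundary ray is a ray contained in the boundary of $E$. An asymptote is a ray disjoint from $E$ at distance zero from $E$.

**Corollary 3.3.** *Let $C=H=\mathbb R^d$, and let $\phi$ satisfy (A1)–(A4) with $E\ne\emptyset$. The following are equivalent.*

1. *$\phi$ is stable for quasi-nonexpansive mappings.*
2. *$\phi$ is stable for nonexpansive mappings.*
3. *$E$ is continuous.*

*Proof.* All three statements hold if $E=H$, so let $E\ne H$. Clearly (1) implies (2), and (2) implies (N2) by Theorem 3.2. We show that (N2) implies (1) and is equivalent to (3).

Assume (N2). Apply it to the vertices of a simplex having $a$ in its interior. This gives

$$a+t\theta\in\operatorname{int}E\ \text{ for all large }t\qquad(a\in H,\ 0\ne\theta\in0^+E).\tag{3.4}$$

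The direction of a boundary ray or of an asymptote lies in $0^+E$, so (3.4) implies (3).

Suppose that some $V(a,c)$ is unbounded, and take $v_k,\theta_k,\theta$ as in Lemma 2.4. Here $\theta_k\to\theta$ in norm, so $\theta\neq0$. By (3.4), there is $t>0$ with $a+t\theta_k\in E$ for large $k$. Once $\|v_k-a\|>t$, monotonicity applied at $v_k$ and $a+t\theta_k$ gives $\langle h,\theta_k\rangle\ge0$ for all $h\in Av_k$. This contradicts $v_k\in V(a,c)$. So (Q) holds, and (1) follows from Theorem 3.1.

Finally, suppose that (N2) fails for a direction $\theta$. Then $E+\mathbb R\theta\ne H$. Let $b$ be a boundary point of this set. The line $b+\mathbb R\theta$ misses $\operatorname{int}E$, and $\operatorname{dist}(b+t\theta,E)$ is nonincreasing in $t$ with limit $0$. The line contains a boundary ray if it meets $E$, and an asymptote if it does not. So (3) fails. ∎

**Corollary 3.4.** *Let $\phi$ satisfy (A1)–(A4) and $\emptyset\ne E\ne C$.*

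1. *If $E$ is bounded, each of the two kinds of stability is equivalent to (N1).*
2. *If $\dim H<\infty$, stability for nonexpansive mappings is equivalent to (N2).*

*Proof.* (1) Here $0^+E=\{0\}$, so (N1) implies (Q) by Lemma 2.4. Now apply Theorems 3.1 and 3.2.

(2) As in Step 4 above, (N2) implies that the convex set $\overline{\operatorname{ran}A}\ni0$ spans $H$. In finite dimensions it then has an interior point, and (N1) follows from Lemma 2.2. ∎

For instance, on $C=H=\ell^2$ the bifunction $\phi(x,y)=\sum_k(y_k^2-x_k^2)/k$ has $E=\{0\}$. It is stable for neither class, since $\operatorname{ran}A$ is a proper subspace.

The next two examples show that the equivalence of (1) and (2) in Corollary 3.3 needs both $C=H$ and $\dim H<\infty$. In each we choose a closed convex set $E\subset C$ and put

$$\phi(x,y)=\operatorname{dist}(y,E)-\operatorname{dist}(x,E).$$

Then (A1)–(A4) hold and $EP(\phi)=E$. For $v\in E$, the set $Av$ contains all outer normals to $E$ at $v$ of norm at most $1$. Scaling down a normal shows that, for every $c>0$,

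$$v\in V(a,c)\quad\text{if some outer normal }\nu\text{ to }E\text{ at }v\text{ has }\langle\nu,a-v\rangle>0.\tag{3.5}$$

**Example 3.5.** In $H=\mathbb R^3$ let

$$C=\{(s,t,\zeta):s^4\le t\le1\},\qquad E=\{(s,t,\zeta)\in C:\ \zeta\ge0,\ s^2\le t\zeta\}.$$

The cone $0^+E$ is generated by $(0,0,1)$. Every upward vertical ray in $C$ meets $E$, because $t=0$ forces $s=0$. By Corollary 3.4(2), $\phi$ is stable for nonexpansive mappings.

For $0<\varepsilon<1$ put

$$v=(\varepsilon,\varepsilon^4,\varepsilon^{-2})\in E,\qquad \nu=(2\varepsilon,-\varepsilon^{-2},-\varepsilon^4),\qquad a=(0,0,-1)\in C .$$

On $E$ we have $\langle\nu,(s,t,\zeta)\rangle\le2\varepsilon(s-\sqrt{t\zeta})\le0=\langle\nu,v\rangle$. So $\nu$ is an outer normal at $v$, and $\langle\nu,a-v\rangle=\varepsilon^4>0$. By (3.5), $V(a,c)$ is unbounded.

Thus, for this $\phi$, every run with constant $r_n$ converges whenever $T$ is nonexpansive and has a fixed point. Yet some continuous demiclosed quasi-nonexpansive mapping with a single fixed point has a run with $\|x_n\|\to\infty$.

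**Example 3.6.** Let $C=H=\ell^2\times\mathbb R$, and let $E$ be the epigraph of the continuous convex function

$$\gamma(\xi)=\|\xi\|+\sum_k\big(\max\{|\xi_k|-k,0\}\big)^2 .$$

Since $\gamma$ is finite and grows quadratically on every ray from $0$, the cone $0^+E$ is generated by $(0,1)$ and (N2) holds. Since $\gamma\ge\|\cdot\|$, every $(\eta,-t)$ with $\|\eta\|<t$ is an outer normal at the origin, so (N1) holds. Hence $\phi$ is stable for nonexpansive mappings.

Let $\{e_k\}$ be the standard basis of $\ell^2$. The vector $\nu_k=(e_k,-1)$ is an outer normal at $v_k=(ke_k,k)\in E$. For $a=(0,-1)$ we have $\langle\nu_k,a-v_k\rangle=1$. By (3.5) and Theorem 3.1, $\phi$ is not stable for quasi-nonexpansive mappings.

**Remark 3.7.**

(i) If $C=H$, the restriction $r\le2\omega c$ in Theorem 3.1 can be removed by moving the fixed point. Indeed, for $w\in E$ and $t\ge1$, monotonicity gives $V(a,c)\subset V(w+t(a-w),tc)$.

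(ii) Stability does not imply solvability on closed convex subsets. On $\mathbb R^2$, the bifunction $\phi(x,y)=x_1y_2-x_2y_1$ has $E=\{0\}$ and is stable by Corollary 3.3. Its restriction to the line $x_2=1$ has no equilibrium.

(iii) Boundedness in Theorem 3.1 cannot be improved to convergence. On $\mathbb R$ take $\phi(x,y)=\frac12(y^2-x^2)$, $r_n=1$ and $\omega=\frac12$. Let $Tu=2-u$ for $u<\frac25$ and $Tu=(9u+1)/10$ otherwise. Then $T$ is demiclosed and quasi-nonexpansive with $F(T)=\{1\}$, and its runs are bounded by Corollary 3.3. We have $u_{n+1}=\frac12+o(1)$ when $u_n<\frac25$, and $u_{n+1}=(19u_n+1)/40+o(1)$ otherwise. Hence $\{u_n\}$ has the two cluster points $\frac12$ and $\frac{21}{80}$.

## References

1. K. Aoyama, Y. Kimura and W. Takahashi, *Maximal monotone operators and maximal monotone functions for equilibrium problems*, J. Convex Anal. **15** (2008), 395–409.
2. H. H. Bauschke and J. M. Borwein, *Dykstra's alternating projection algorithm for two sets*, J. Approx. Theory **79** (1994), 418–443.
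3. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
4. H. H. Bauschke, P. L. Combettes and S. Reich, *The asymptotic behavior of the composition of two resolvents*, Nonlinear Anal. **60** (2005), 283–301.
5. H. H. Bauschke and T. T. Tung, *On a result by Meshulam*, arXiv:2506.22553.
6. J. M. Borwein, Y. Lucet and B. Mordukhovich, *Compactly epi-Lipschitzian convex sets and functions in normed spaces*, J. Convex Anal. **7** (2000), 375–393.
7. H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.
8. H. Brézis and A. Haraux, *Image d'une somme d'opérateurs monotones et applications*, Israel J. Math. **23** (1976), 165–186.
9. P. L. Combettes and S. A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal. **6** (2005), 117–136.
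10. E. Ernst, M. Théra and C. Zălinescu, *Slice-continuous sets in reflexive Banach spaces: convex constrained optimization and strict convex separation*, J. Funct. Anal. **223** (2005), 179–203.
11. D. Gale and V. Klee, *Continuous convex sets*, Math. Scand. **7** (1959), 379–391.
12. M. Li, Q. Sun and H. Zhou, *Strong convergence theorems for equilibrium problems, fixed point problems of quasi-nonexpansive mappings and variational inequality problems*, J. Appl. Math. & Informatics **31** (2013), 813–823.
13. P.-E. Maingé, *The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces*, Comput. Math. Appl. **59** (2010), 74–79.
14. A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. **241** (2000), 46–55.
15. D. Reem and Y. Censor, *On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging*, arXiv:2607.25797.
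16. E. Sulaver, *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, arXiv:2612.09454.
17. S. Takahashi and W. Takahashi, *Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces*, J. Math. Anal. Appl. **331** (2007), 506–515.
18. K. Wongchan and S. Saejung, *On the strong convergence of viscosity approximation process for quasinonexpansive mappings in Hilbert spaces*, Abstr. Appl. Anal. **2011** (2011), Article ID 385843.
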